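\documentclass[10pt,a4paper,onecolumn,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Minimum Delay in Gaussian Multiple Relay Channels on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the time needed to send one bit across a Gaussian relay network scales with the distance $L$ when every form of cooperation is allowed. The nodes fill a $d$-dimensional lattice, their peak power is fixed, and the channel gains are real and positive, with path loss exponent $\eta>d$ and no propagation delay. The minimum delay is $\Theta(\ln\ln L)$ for $\eta<2d$, $(\ln L)^{\Delta+o(1)}$ with $\Delta=1/\log_2\frac{2d}{\eta-d}$ for $2d\le\eta<3d$, $\exp((\ln L)^{1/2+o(1)})$ for $\eta=3d$, $L^{\eta-3d+o(1)}$ for $3d<\eta\le 3d+1$, and $\Theta(L)$ for $\eta>3d+1$. Relaying between neighbors is therefore order optimal above $\eta=3d+1$ and polynomially slow below it. For $2d<\eta<3d+1$, even decode-forward with a global view is polynomially slow. The main tool in the converse is a comparison that holds for any peak-limited Gaussian network: a receiver conveys no more information than a suitable random sample of the transmitted symbols. For a line with $\eta>3$ we also find the delay of messages of up to $L$ bits within a factor $L^{o(1)}$, under peak and under average power constraints.
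\end{abstract}

\section{Introduction}

\subsection{Multiple Relay Channels and Delay}
The decode-forward strategy of Cover and El Gamal~\cite{ceg} was carried over to many relays by Xie and Kumar~\cite{xk}. Their code is \emph{omniscient}: each node takes all the others into account. Ong and Motani~\cite{om05,om08} introduced \emph{myopic} coding, in which a node cooperates only with nodes a few hops away. They found that a two-hop view loses little or no rate on short Gaussian lines at low power, and that its rate stays positive on long lines. They suggested that local cooperation may be all that a network needs. We put the same question to the other basic measure of a network, its delay. The myopic and omniscient codes of \cite{xk,om05} both advance a message by one node per block, so their delay is at least linear in the distance.

Linear delay is optimal for a cascade of separate noisy links. Rajagopalan and Schulman~\cite{rs} showed that it is achievable, and Ling and Scarlett~\cite{ls} gave a simple protocol. The best constant, known as the information velocity, has a multi-letter characterization~\cite{iv}. A wireless network can be faster, because weak long links add coherently. For free-space path loss, Janson and Schindelhauer obtained logarithmic delay on a line~\cite{js13} and doubly logarithmic delay in the plane~\cite{js14}, with relays that decode before they transmit. Hierarchical cooperation was introduced for throughput by \"Ozg\"ur, L\'ev\^eque and Tse~\cite{olt}. Its delay was studied in \cite{ol}, and it was applied to averaging in \cite{nok}. These wireless results concern particular classes of schemes. To our knowledge, the scaling of the delay over all codes has not been determined.

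\subsection{Advantages of a Wide View}
Consider two cubes of side $r$ at a distance of order $r$. If all nodes of the first cube send the same bit, each node of the second sees a signal-to-noise ratio (SNR) of order $r^{2d-\eta}$. For $\eta>2d$ none of them can decode quickly. Together, however, they have an SNR of order $r^{3d-\eta}$. To use it they must \emph{pool} their observations, and they must do so over the same noisy channel. The delay is governed by how fast pooling can be done.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, gives the scaling of the minimum one-bit delay on a lattice with peak-limited nodes and real positive gains, for every $d$ and every $\eta>d$. We first construct two pooling codes. The second one adds partial sums over the air, in the spirit of \cite{ng}, and attains the exact polylogarithmic exponent for $2d<\eta<3d$.

We then prove a percolation bound for peak-limited Gaussian networks with arbitrary real gains (Theorem~\ref{thm:perc}). Information percolation is due to Evans and Schulman~\cite{es} and Polyanskiy and Wu~\cite{pw}. In their bounds a received symbol reveals either all of its inputs or none. This does not help here, since the source is an input to every receiver. We show that the inputs may be revealed \emph{separately}, each with its own small probability. The network is then no faster than long-range first-passage percolation with exponent about $\eta-d$, whose phases were found by Chatterjee and Dey~\cite{cd}, following Biskup~\cite{bis}. Our codes match this bound for $\eta\ge2d$. Similar phases, and a related recursion, occur for quantum spins with power-law interactions~\cite{tran}.

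Finally, we show that decode-forward is polynomially slower than the optimum for $2d<\eta<3d+1$, and we treat longer messages on a line with $\eta>3$.

\section{Channel Model and Notations}
The nodes are the points of $\{0,\dots,L\}^d$. The source is $0$ and the destination is $z=Le_1$, where $e_1=(1,0,\dots,0)$. In slot $t$, node $v$ receives
\begin{equation}\label{eq:model}
Y_v(t)=\sum_{u\ne v}h_{uv}X_u(t)+Z_v(t),\qquad h_{uv}=|u-v|^{-\eta/2},
\end{equation}
where $|\cdot|$ is the Euclidean norm and the $Z_v(t)$ are independent standard Gaussians. For $d=1$ this is the equally spaced channel of \cite{om05}.

The message $W$ consists of $B$ uniform bits. For $B=1$ we take $W\in\{-1,1\}$. A code of length $n$ makes $X_u(t)$ a function of $Y_u(1),\dots,Y_u(t-1)$, and also of $W$ if $u=0$. The destination decodes after slot $n$. We allow common randomness in our constructions. It can always be fixed without increasing the average error probability, so the converses need only treat deterministic codes.

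\begin{defn}
The delay $D(L,B)$ is the least length of a code with average error probability at most $1/4$ that always satisfies the peak constraint $X_u(t)^2\le P$. The delay $\bar D(L,B)$ is defined in the same way under the average constraint $\sum_{t\le n}X_u(t)^2\le nP$. We omit $B$ when $B=1$.
\end{defn}

Clearly $\bar D\le D$. By Fano's inequality, an estimate $\hat W$ with error probability at most $1/4$ satisfies
\begin{equation}\label{eq:fano}
I(W;\hat W)\ge H(W)/6 .
\end{equation}
Information is measured in nats. The parameters $d,\eta,P$ are fixed and $L\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $L$ or $B$. We write
\begin{equation}
\beta=\frac{2d}{\eta-d},\qquad \Delta=\frac1{\log_2\beta}\quad(\eta<3d).
\end{equation}

\section{Achievable Delays Under Different Coding}

\subsection{Point-to-Point Coding}\label{sec:p2p}
Let $\eta>2$ and use only the nodes on the first axis. Every $\nu$-th node transmits at a time, sending $\pm\sqrt P$ to its successor. For a large constant $\nu$ the interference has amplitude at most $\sqrt P/2$. Repeat each symbol a constant number of times, and call it faulty if the averaged noise has magnitude at least $\sqrt P/2$. Faults are then independent with probability at most $1/48$, and a symbol that is not faulty is received correctly.

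Now apply the protocol of \cite{ls}. Let $m=\lceil\log_4L\rceil$ and let the destination simulate the nodes up to $4^m$. The source sends $3^m$ copies of $W$. A node whose index is divisible by $4^l$ but not by $4^{l+1}$ replaces each block of $3^l$ symbols by copies of its recursive majority of three. A constant block of $3^l$ symbols crosses an aligned segment of $4^l$ links correctly outside an event that is determined by its own faults. The probability $\epsilon_l$ of that event satisfies $\epsilon_{l+1}\le3(4\epsilon_l)^2\le1/48$. The total waiting time is $O(3^m+\sum_l3^lL/4^l)$. Hence
\begin{equation}\label{eq:linear}
D(L)\le CL\qquad(\eta>2).
\end{equation}

\subsection{Omniscient Decode-Forward}
For $\eta\le2d$ it is enough to beamform to larger and larger sets, as in \cite{js13,js14}. Let $r_0$ be a large constant, $r_{j+1}=\lceil2r_j^{2d/\eta}\rceil$, and $Q_j=2r_je_1+\{0,\dots,r_j-1\}^d$. The source informs $Q_0$ in constant time.

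All gains from $Q_j$ to $Q_{j+1}$ are within constant factors of $r_{j+1}^{-\eta/2}$. Suppose that at most a small constant fraction $\delta$ of $Q_j$ holds the wrong bit. When $Q_j$ transmits, each node of $Q_{j+1}$ gets a signal of the correct sign and of amplitude at least $cr_j^dr_{j+1}^{-\eta/2}$, which is bounded below. After a constant number of repetitions these nodes err independently, each with probability at most $\delta/2$. By Hoeffding's inequality, the wrong fraction exceeds $\delta$ with probability at most $\exp(-\delta^2r_{j+1}^d/2)$. The sum of these probabilities is small when $r_0$ is large. The last cube with $6r_j\le L$ informs $z$ in the same way. Counting the stages gives
\begin{equation}\label{eq:df}
D(L)\le C\ln\ln L\quad(\eta<2d),\qquad D(L)\le C\ln L\quad(\eta=2d).
\end{equation}

\subsection{Digital Pooling}
Let $\eta>2d$ and $r=2^I\ge2$. Take any set of cubes in the network that belong to one grid of cubes of side $r$. Each of their nodes holds a bit. To \emph{count} means that every node learns the number of ones in its own cube. We describe by induction how all dyadic subcubes of side $2^i$ count simultaneously in $T_i$ slots, starting from $T_0=0$. Put $k=\lceil\sqrt I\,\rceil$ and $w=dI+1$, and let $\tau$ be an integer chosen below.

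\subsubsection{Encoding}
In a cube of side $2^{i+1}$, the $2^d$ children first count. Each child in turn then announces the $w$ binary digits of its count. To announce a digit, all of its nodes send that digit as $\pm\sqrt P$ for $\tau$ slots. The cubes of side $2^{i+1}$ are colored with period $\nu$ in each direction, and the $\nu^d$ colors transmit in turn.

Inside the cube the signal amplitude is at least $\sqrt P\,2^{di}(\sqrt d\,2^{i+1})^{-\eta/2}$. Whatever the other cubes send, their interference is at most
\[
\sqrt P\,2^{di}\sum_{y\in\mathbb Z^d\setminus\{0\}}\big((\nu\|y\|_\infty-1)2^{i+1}\big)^{-\eta/2}.
\]
Since $\eta/2>d$, this is at most half of the signal bound for a large constant $\nu$.

\subsubsection{Decoding and Achievable Delay}
Each node of the other children takes the sign of the sum of its $\tau$ observations. Let $j=k\lfloor i/k\rfloor$. The subcubes of side $2^j$ count these signs, in $T_j$ slots, and decide by majority. Thus
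\[
T_{i+1}\le T_i+2^dw(\nu^d\tau+T_j),\qquad\text{and so}\qquad T_I\le(Ckw)^{\lceil I/k\rceil}\tau .
\]

Suppose that no vote has yet failed in a given cube of side $r$. The $m=2^{dj}$ signs in a vote are then conditionally independent. Each is wrong with probability at most $p=\Pr(Z>\mu)$, where $Z$ is standard Gaussian and $\mu^2=c\tau2^{(2d-\eta)i}$. Comparing the Gaussian measures of a square and its inscribed disc gives $(1-2p)^2\ge1-e^{-\mu^2/2}$. By the Chernoff bound, the vote is wrong or tied with probability at most
\[
(4p(1-p))^{m/2}\le e^{-m\mu^2/4}\le\exp\big(-c\tau2^{-dk}r^{-(\eta-3d)^+}\big).
\]
The cube holds at most $r^d(Ckw)^{\lceil I/k\rceil}\le Cr^{d+1}$ votes. We take $\tau=\lceil C2^{dk}r^{(\eta-3d)^+}\ln(2r/\delta)\rceil$ and apply the union bound. This proves the following.

\begin{lem}\label{lem:count}
Let $\eta>2d$ and $0<\delta<1$. Under the peak constraint, the cubes can count simultaneously in at most
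\[
r^{(\eta-3d)^+}\exp\big(C\sqrt{\ln r}\,\ln\ln(16r)\big)\ln(2/\delta)
\]
slots. For all inputs and for each cube, every node of that cube is correct with probability at least $1-\delta$.
\end{lem}

A node can broadcast a bit to its cube by a count in which all other nodes enter zero. Three overlapping cubes of side $r\in(L/2,L]$ join $0$ to $z$, so
\begin{equation}\label{eq:digital}
D(L)\le L^{(\eta-3d)^+}\exp\big(C\sqrt{\ln L}\,\ln\ln L\big)\qquad(\eta>2d).
\end{equation}

\subsection{Analog Pooling}
Let $2d<\eta<3d$. Each level of the digital code calls the level below it many times. We now reduce this to two calls. Small clusters compute their sums, all of them transmit these sums at once, and small clusters pool what they hear. Digital counting is used only inside cells of polylogarithmic size. Counting errors cannot be avoided in so short a time, and we use random masks to make them independent of the data.

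\subsubsection{Code Construction}
Fix $\beta'\in(1,\beta)$ and put $\Delta'=1/\log_2\beta'$. Let $G$ be the least power of two that is at least $(\ln L)^{2\Delta'+1}$. Start from $\lfloor\log_GL\rfloor-2$ and apply $x\mapsto\lceil x/\beta'\rceil$ until the result is below a large constant $N$. List these integers as $n_0<\dots<n_J$. With $N'=N(1-1/\beta')-1$, we have
\begin{equation}\label{eq:ni}
n_i\le\beta'n_{i-1},\quad n_i-n_{i-1}\ge N',\quad n_{i-1}\ge N'i,\quad 2^J\le C(\ln L)^{\Delta'}.
\end{equation}
Put $\ell_i=G^{n_i}$, so that $G^2\ell_J\le L<G^3\ell_J$. Define patterns $\A_i\subset[0,\ell_i)^d$ by
\[
\A_0=\{0,\dots,\ell_0-1\}^d,\qquad
\A_i=\A_{i-1}+G^2\ell_{i-1}\{0,\dots,G^{n_i-n_{i-1}-2}-1\}^d .
\]
They have $m_i=G^{d(n_i-2i)}$ points. For $i\le j$, the pattern $\A_j$ is a union of translates of $\A_i$ by vectors in $G^2\ell_i\mathbb Z^d$. We call these its \emph{$i$-clusters}, and we call the $0$-clusters \emph{cells}. Fix a prime $q\in[G\sqrt{m_0},2G\sqrt{m_0}]$.

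Let $b_i=G^{-1}\sqrt{m_i/m_{i-1}}\ge1$. For $t=\sum_{i\ge1}t_i2^{i-1}$ written in binary, put $\Gamma_t=\prod_{i:t_i=1}b_i$. For $t\ge1$, let $i(t)$ be the least $i$ with $t_i=1$.

\subsubsection{Encoding}
The source informs $\A_0$ by Lemma~\ref{lem:count}, with $\delta=1/G$. There are then $J$ stages. At the start of stage $j$, each node of a translate $y+\A_{j-1}$ holds an estimate of $W$. The stage has rounds $t=0,\dots,2^j-1$. In round $t$ a translate of $\A_j$, called layer $t$, listens and computes values $x_t(v)\in[-1,1]$. We index every layer by $v\in\A_j$, and we write $\Gamma=\Gamma_{2^j-1}=G^{-j}\sqrt{m_j/m_0}$.
\begin{itemize}
\item Layer $0$ is $y+R_je_1+\A_j$. In round $0$, the nodes of $y+\A_{j-1}$ send their estimates multiplied by $a_0=qR_j^{\eta/2}/(4\Gamma m_0m_{j-1})$.
\item For $t\ge1$ and $i=i(t)$, layer $t$ is layer $t-1$ shifted by $G\ell_ie_1$. In round $t$, layer $t-1$ sends $a_tx_{t-1}$, where $a_t=(\Gamma_t/\Gamma_{t-1})\,q(G\ell_i)^{\eta/2}/(2m_0m_i)$.
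\item The signs of the values in the last layer are the new estimates.
\end{itemize}
We take $R_j=G\ell_j$ for $j<J$. We choose $R_J$ so that the final layer contains $z$ and has no point with a larger first coordinate. All other shifts add up to $O(G\ell_J)$. Hence $G\ell_J\le R_J\le G^3\ell_J$, and every layer lies in the network.

To check the power, note that $\Gamma_t/\Gamma_{t-1}=G^{i-2}\sqrt{m_0m_i}/m_{i-1}$. So in every round, with $i=j$ in round $0$,
\[
a_t\le\frac{G^{i+1}(G^3\ell_i)^{\eta/2}}{m_{i-1}\sqrt{m_i}},\qquad
\log_Ga_t^2\le(\eta-d)(n_i-\beta n_{i-1})+Ci ,
\]
where $C$ depends only on $d$ and $\eta$. By \eqref{eq:ni} the last expression is at most $-1$ when $N$ is large. Thus $a_t^2\le1/G\le P$.

\subsubsection{Processing in a Cell}
Each listening node rounds its observation to $\hat Y_v=\lfloor Y_v+U_v\rfloor$, with $U_v$ uniform on $[0,1)$. Let $S$ be the sum of the $\hat Y_v$ over a cell. Fresh common randomness supplies a uniform nonzero residue $\rho$ modulo $q$ for each cell, and a uniform residue $\omega_v$ for each node.

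The cell adds the residues $\rho\hat Y_v+\omega_v$ by counting each binary digit, using Lemma~\ref{lem:count} with $\delta=G^{-2}$. Node $v$ obtains the sum with an error $e_v$ modulo $q$, and $\Pr(e_v\ne0)\le1/G$. It subtracts the cell's sum of the $\omega$'s and divides by $\rho$, which leaves $S+e_v/\rho$ modulo $q$. Its value $x_t(v)$ is $2/q$ times the representative of this residue in $(-q/2,q/2)$. Since $\ell_0\le G^N$ and $\eta<3d$, a round takes $(\ln L)^{o(1)}$ slots.

\subsubsection{Decoding and Achievable Delay}
Consider stage $j$. Condition on $W$ and on the earlier stages, and suppose that at most a quarter of the initial estimates are wrong.

Because of the $\omega_v$, the residues entered in all rounds of the stage are independent and uniform. They are also independent of all the channel noise and of all the $U_v$ and $\rho$. The errors $e_v$ depend only on these residues and on the noise in the counting slots. We may therefore condition on all the errors of the stage without changing the law of the $U_v$, the $\rho$, or the noise in the slots in which one layer sends to the next. We do so.

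Let $s_t(v)=2S/q$, where $S$ belongs to the cell of $v$ in round $t$. If $e_v\ne0$, then $S+e_v/\rho$ is uniform on the residues other than $S$. The representatives of all residues add up to zero. So, provided that $|s_t|<1$ at every node,
\begin{equation}\label{eq:x}
x_t=E_ts_t+\xi_t .
\end{equation}
Here $E_t$ is diagonal, with entry $1$ where $e_v=0$ and $-1/(q-1)$ elsewhere. The vector $\xi_t$ is defined in all cases as $x_t$ minus its average over the $\rho$'s of round $t$. It is bounded by $2$. Given the past, it has mean zero and is independent across cells.

The channel gives
\begin{equation}\label{eq:s}
s_0=\mu+\zeta_0,\qquad s_t=(\Gamma_t/\Gamma_{t-1})M_tx_{t-1}+\zeta_t .
\end{equation}
The vector $\zeta_t$ collects noise and rounding errors, and is constant on each cell. Given the past, it has mean zero, is independent across cells, and is sub-Gaussian with variance proxy $5m_0/q^2\le5/G^2$. All gains in round $0$ equal $(1+O(1/G))R_j^{-\eta/2}$, so the entries of $W\Gamma\mu$ lie in $[1/5,3/5]$.

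For $i=i(t)$, the matrix $M_t$ consists of the gains multiplied by $(G\ell_i)^{\eta/2}/m_i$ and averaged over the receiving cell. Its entries within one $i$-cluster are $(1+O(1/G))/m_i$. The other clusters add at most $C\sum_{y\ne0}(G|y|)^{-\eta/2}\le C/G$ to any row or column. So $M_t$ is nonnegative, its entries are at most $2/m_i$, and its row and column sums are $1+O(1/G)$. Since $2^J/G\to0$, products of these matrices within a stage have row and column sums $1+o(1)$.

For $t'<t$ put $\Phi_{t,t'}=M_tE_{t-1}M_{t-1}\cdots E_{t'+1}M_{t'+1}$. Define $\tilde s_0=s_0$ and
\begin{equation}\label{eq:unroll}
\tilde s_t=\Gamma_t\Phi_{t,0}E_0\mu+\Big[\zeta_t+\sum_{t'<t}\frac{\Gamma_t}{\Gamma_{t'}}\Phi_{t,t'}(E_{t'}\zeta_{t'}+\xi_{t'})\Big].
\end{equation}
By \eqref{eq:x} and \eqref{eq:s}, we have $s_t=\tilde s_t$ as long as all earlier $\tilde s_{t'}$ have entries in $(-1,1)$.

We bound the bracket first. Let $i$ be the highest binary position in which $t'$ and $t$ differ. Then
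\[
\Gamma_t/\Gamma_{t'}\le b_1\cdots b_i\le G^{-1}\sqrt{m_i/m_0}.
\]
Moreover, some $t''\in(t',t]$ has $i(t'')=i$. The factor $M_{t''}$ makes every entry of $\Phi_{t,t'}$ at most $C/m_i$ in magnitude. In one row of $\Phi_{t,t'}$, the absolute weight of a cell is thus at most $Cm_0/m_i$. These weights add up to at most $C$, so their squares add up to at most $Cm_0/m_i$. Each $t'$ therefore contributes at most $C/G^2$ to the variance proxy of an entry of the bracket. By Azuma's inequality, the probability that $\zeta_0$ or a bracket has an entry of magnitude above $0.1$ is at most
\[
2(L+1)^d\,2^J\exp(-cG^2/2^J)\le1/G .
\]
The entries of $\mu$ and of the first term of \eqref{eq:unroll} are at most $0.7$ in magnitude. Outside the exceptional event, then, $s_t=\tilde s_t$ throughout the stage.

Now let $t=2^j-1$ and fix $v$. If every $E_{t'}$ were the identity, $W$ times the first term of \eqref{eq:unroll} would be at least $1/5-o(1)$. The counting errors change that term by at most
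\[
C\sum_{t'<t}\sum_u(M_t\cdots M_{t'+1})(v,u)\,\mathbf 1\{e_u\ne0\text{ in round }t'\}.
\]
When we remove the conditioning on the errors, this has mean at most $C2^J/G$. So, except with probability $C2^J/G$, it is below $0.05$, the bracket is at most $0.1$ in magnitude, and $e_v=0$ in the last round. In that case $x_t(v)$ has the sign of $W$.

By Markov's inequality, at most a quarter of the new estimates are wrong, except with probability $C2^J/G$. The destination therefore errs with probability at most $CJ2^J/G\to0$. There are fewer than $2^{J+1}$ rounds in all. Letting $\beta'\uparrow\beta$ gives the following.

\begin{thm}\label{thm:analog}
On the channel \eqref{eq:model} with $2d<\eta<3d$, we have $D(L)\le(\ln L)^{\Delta+o(1)}$.
\end{thm}

\section{Lower Bounds Under Unconstrained Coding}

\subsection{One Receiver}
We first compare a Gaussian receiver with one that sees a few of the inputs exactly and the others not at all. We use the reduction of the less noisy order to $\chi^2$-divergences, due to Makur and Polyanskiy~\cite{mp}, and include the short argument for it.

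\begin{lem}\label{lem:sample}
Let $(W,(X_u))$ have any joint law, with $W$ finite-valued and finitely many $X_u$, each satisfying $X_u^2\le A$. Let $Y=\sum_uh_uX_u+Z$, with $Z$ an independent standard Gaussian. Let $N_u$ be Poisson variables with means $\lambda_u>0$, independent of each other and of everything else. Put $V=\big((N_u)_u,(X_u)_{u:N_u>0}\big)$. If $A\sum_uh_u^2/\lambda_u\le1$, then $I(W;Y)\le I(W;V)$.
\end{lem}

\begin{IEEEproof}
For real $a$, define
\[
g_a(Y)=e^{aY-a^2/2},\qquad \tilde g_a(V)=\prod_{u:N_u>0}(1+ah_uX_u/\lambda_u)^{N_u}.
\]
Fix $X=x$, and put $\theta=\sum_uh_ux_u$ and $\sigma=\sum_uh_u^2x_u^2/\lambda_u\le1$. The identity $\E y^{N_u}=e^{\lambda_u(y-1)}$ gives
\[
\E g_a=\E\tilde g_a=e^{a\theta},\qquad \E g_ag_b=e^{(a+b)\theta+ab},\qquad \E\tilde g_a\tilde g_b=e^{(a+b)\theta+ab\sigma}.
\]
So the finite sums $g=\sum_ic_ig_{a_i}$ and $\tilde g=\sum_ic_i\tilde g_{a_i}$ have the same mean, and
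\begin{equation}\label{eq:moment}
\E g^2-\E\tilde g^2=\sum_{k\ge1}\frac{1-\sigma^k}{k!}\Big(\sum_ic_ia_i^ke^{a_i\theta}\Big)^2\ge0 .
\end{equation}

Let $\mathsf P$ and $\mathsf Q$ be two laws of $X$. Recall that $1+\chi^2(\mathsf P_Y\|\mathsf Q_Y)$ is the supremum of $2\E_{\mathsf P}g-\E_{\mathsf Q}g^2$ over $g\in L^2(\mathsf Q_Y)$, and likewise for $V$. The likelihood ratio of $Y$ grows at most exponentially, so this functional is continuous on $L^2(\mathsf Q_Y)$. The span of the $g_a$ is dense there, by uniqueness of the Laplace transform. Hence \eqref{eq:moment} gives $\chi^2(\mathsf P_Y\|\mathsf Q_Y)\le\chi^2(\mathsf P_V\|\mathsf Q_V)$ for all $\mathsf P,\mathsf Q$. The identity
\[
D_{\mathrm{KL}}(\mathsf P\|\mathsf Q)=\int_0^1\chi^2\big(\mathsf P\,\|\,(1-s)\mathsf P+s\mathsf Q\big)\frac{ds}s
\]
extends the inequality to relative entropy. Take $\mathsf P$ to be the law of $X$ given $W$ and $\mathsf Q$ the law of $X$, and average over $W$.
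\end{IEEEproof}

\subsection{A Network}\label{sec:net}
In this subsection the node set is any finite set and the gains are any real numbers. Choose numbers $\lambda_{uv}>0$. In each slot, declare each link $u\to v$ \emph{open} with probability $1-e^{-\lambda_{uv}}$, independently. A \emph{path} either stays in place or crosses one open link in each slot.

Let $K_S(t)$ consist of the observations of the nodes in $S$ up to slot $t$, together with $W$ if $0\in S$. Put $F_t(S)=I(W;K_S(t))$. Suppose that the condition of Lemma~\ref{lem:sample} holds at every receiver. In $F_t(S)$, replace the symbols $Y_v(t)$, $v\in S$, by independent samples $V$, one at a time. At each replacement the noise $Z_v(t)$ is independent of $W$, of $X(t)$, and of all the other variables present. So the lemma applies conditionally on those variables, and the information does not decrease.

Let $S^+$ consist of $S$ and the nodes sampled, that is, the nodes with an open link into $S$. The sampled inputs are functions of $K_{S^+}(t-1)$, and the Poisson variables are independent of the network. Therefore
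\[
F_t(S)\le\E F_{t-1}(S^+).
\]
We iterate from $S=\{z\}$ and use $F_0(S)=H(W)\mathbf 1\{0\in S\}$. This proves the following.

\begin{thm}\label{thm:perc}
Consider a finite Gaussian network with real gains $h_{uv}$, independent unit noises, and inputs with $X_u(t)^2\le A$. Suppose that $A\sum_{u\ne v}h_{uv}^2/\lambda_{uv}\le1$ for every $v$. Then every code satisfies
\[
I\big(W;Y_z(1),\dots,Y_z(n)\big)\le H(W)\Pr(\text{a path leads from $0$ to $z$ in $n$ slots}).
\]
\end{thm}

We also need an elementary bound. For $S\subset S'$, the inputs of $S'$ in slot $t$ are determined by $K_{S'}(t-1)$ and can be subtracted. The information through a Gaussian channel is at most half of the received energy, so
\begin{equation}\label{eq:cut}
F_t(S)\le F_{t-1}(S')+\frac12\sum_{v\in S}\E\Big(\sum_{u\notin S'}h_{uv}X_u(t)\Big)^2 .
\end{equation}

\subsection{The Lattice}\label{sec:lattice}
Take a one-bit code of length $n$ for the channel \eqref{eq:model}. By \eqref{eq:fano}, the path probability in Theorem~\ref{thm:perc} is at least $1/6$. In the first two cases below we set $A=\max(1,nP)$, so that the average constraint is covered too.

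\subsubsection{The Case $d<\eta<2d$}
Let $S_t=\{v:|v|\ge r_t\}$, where $r_0=1$ and $r_t=(C'An\,r_{t-1}^{2d})^{1/(\eta-d)}$. For a large constant $C'$ we have $r_t\ge2r_{t-1}$. The last term of \eqref{eq:cut}, with $S=S_t$ and $S'=S_{t-1}$, is then at most $CAr_{t-1}^{2d}r_t^{d-\eta}\le0.1/n$. So $F_n(S_n)\le0.1<(\ln2)/6$, and $z\notin S_n$. It follows that $\ln L\le\ln r_n\le C\beta^n\ln(2An)$, which gives $n\ge c\ln\ln L$.

\subsubsection{The Case $2d\le\eta\le3d$}
Put $\alpha=\eta-d$ and $\lambda_{uv}=\Lambda|u-v|^{-\alpha}$, with $\Lambda=CA\ln L$. Theorem~\ref{thm:perc} applies, because $\sum_u|u-v|^{-d}\le C\ln L$. We adapt the longest-link argument of \cite{bis,cd}, keeping track of $\Lambda$.

Let $e^{f(t)}$ be the largest expected number of nodes reached from one node in $t$ slots. The function $f$ is nondecreasing and $f(0)=0$. By symmetry of $\lambda$, the same number bounds the expected number of nodes from which a given node is reached. A path from $x$ to $y\ne x$ in $t$ slots crosses a link of length at least $|x-y|/t$. Since different slots are independent,
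\begin{equation}\label{eq:long}
\Pr(x\text{ reaches }y\text{ in }t\text{ slots})\le\Psi_t|x-y|^{-\alpha},\qquad
\Psi_t=\Lambda t^{\alpha+1}\max_{0\le s<t}e^{f(s)+f(t-1-s)}.
\end{equation}
Put $b=C\ln(2n\Lambda)$. Taking $x=0$ and $y=z$ shows that
\begin{equation}\label{eq:need}
\ln L\le C(b+f(n)).
\end{equation}

If $\eta=2d$, a node has at most $C\Lambda\ln L$ open outgoing links per slot on average, so $f(n)\le bn$. If $\eta>2d$, summing the minimum of $1$ and \eqref{eq:long} over $y$ gives $e^{f(t)}\le C\Psi_t^{d/\alpha}$. As $d/\alpha=\beta/2$,
\begin{equation}\label{eq:rec}
f(t)\le b+\frac\beta2\max_{0\le s<t}\big(f(s)+f(t-1-s)\big),\qquad 1\le t\le n .
\end{equation}
For $2d<\eta<3d$, the function $\varphi=f+b/(\beta-1)$ satisfies \eqref{eq:rec} without the term $b$. Since $\beta=2^{1/\Delta}$ and $x^{1/\Delta}$ is concave, induction gives $\varphi(t)\le\varphi(0)(t+1)^{1/\Delta}$. With \eqref{eq:need} we obtain
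\[
n\ge c(\ln L/\ln\ln L)^\Delta\qquad(2d\le\eta<3d).
\]
For $\eta=3d$ we have $\beta=1$. We bound the larger term inside the maximum by $f(t)$ and get $f(t)\le2b+f(\lfloor(t-1)/2\rfloor)$. Hence $f(n)\le2b\log_2(n+1)$, and \eqref{eq:need} gives $n\ge\exp(c\sqrt{\ln L})$.

\subsubsection{The Case $\eta>3d$}
Here we assume the peak constraint. We use the following result of Chatterjee and Dey~\cite[Theorems 1.6 and 1.7]{cd}. Give each pair $u,v\in\mathbb Z^d$ an independent exponential passage time of rate $\|u-v\|_1^{-\alpha}$, and let $\mathcal T_L$ be the first-passage time from $0$ to $Le_1$. If $2d<\alpha<2d+1$, then $\ln\mathcal T_L/\ln L\to\alpha-2d$ in probability. If $\alpha>2d+1$, then $\mathcal T_L/L$ converges in probability to a positive constant.

For any $\alpha\in(2d,\eta-d)$, Theorem~\ref{thm:perc} applies with $A=P$ and $\lambda_{uv}=\Lambda\|u-v\|_1^{-\alpha}$, where $\Lambda$ is now a constant. Realize the open links by Poisson clocks of rates $\lambda_{uv}$ on all of $\mathbb Z^d$, and allow a path to cross a link whenever its clock rings. This can only enlarge the set reached from $0$. By memorylessness, the enlarged set at time $n$ has the law of the first-passage ball at time $\Lambda n$. So $\Pr(\mathcal T_L\le\Lambda n)\ge1/6$. For $\eta\le3d+1$ we let $\alpha\uparrow\eta-d$ and get $n\ge L^{\eta-3d-o(1)}$. For $\eta>3d+1$ we take $\alpha>2d+1$ and get $n\ge cL$.

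\section{Performance Comparison in Large Networks}
The bounds of Section~\ref{sec:lattice} match \eqref{eq:linear}, \eqref{eq:df}, \eqref{eq:digital} and Theorem~\ref{thm:analog}.

\begin{thm}\label{thm:main}
On the channel \eqref{eq:model}, for fixed $d\ge1$, $\eta>d$ and peak power $P>0$,
\[
D(L)=\begin{cases}
\Theta(\ln\ln L), & d<\eta<2d,\\
(\ln L)^{\Delta+o(1)}, & 2d\le\eta<3d,\\
\exp\big((\ln L)^{1/2+o(1)}\big), & \eta=3d,\\
L^{\eta-3d+o(1)}, & 3d<\eta\le3d+1,\\
\Theta(L), & \eta>3d+1,
\end{cases}
\]
where $\Delta=1/\log_2\frac{2d}{\eta-d}$. The first three lines also hold for $\bar D(L)$.
\end{thm}

We compare this with decode-forward. Say that a one-bit code is a \emph{decode-forward code} if each relay $v$ that is used stays silent through a fixed slot $t_v$, at which it can decode $W$ with error probability at most $1/4$. The destination obeys the same rule, with $t_z\le n$, and $t_0=0$. The view of a node is not restricted.

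Let $\eta>2d$, and let $y_t$ be the largest first coordinate of a node with $t_v<t$. For $x\in\{1,\dots,L\}$, consider the node with least $t_v$ among those whose first coordinate is at least $x$. In each slot $t\le t_v$ we have $y_t<x$, and this node receives an amplitude of at most $C(x-y_t)^{d-\eta/2}$. By \eqref{eq:fano} its received energy is bounded below, so $\sum_{t\le n:\,y_t<x}(x-y_t)^{2d-\eta}\ge c$. Summing over $x$ gives the following.

\begin{thm}\label{thm:dflow}
On the channel \eqref{eq:model} with $\eta>2d$, every peak-limited decode-forward code has length
\[
n\ge\frac{cL}{\sum_{r=1}^Lr^{2d-\eta}}=L^{\min(1,\eta-2d)-o(1)}.
\]
\end{thm}

Three conclusions follow for one bit under the peak constraint.
\begin{itemize}
\item For $\eta>3d+1$, a global view gains at most a constant factor over the code of Section~\ref{sec:p2p}, in which a node listens only to its predecessor. For $\eta<3d+1$ it gains a power of $L$ over every code of linear delay. On a line the threshold is $\eta=4$.
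\item For $2d<\eta<3d+1$, decode-forward loses a power of $L$ even with a global view. In the plane with $\eta=5$ it needs at least $cL/\ln L$ slots, whereas the optimum is $(\ln L)^{\Delta+o(1)}$ with $\Delta\approx2.41$.
\item The lower bounds use only $|h_{uv}|\le|u-v|^{-\eta/2}$, so they hold for gains of any sign. The fast codes rely on coherent addition.
\end{itemize}

\section{Extending to $B$-bit Messages}
Let $d=1$, $s=\eta-3>0$ and $1\le B\le L$.

\subsection{Achievable Delays}
Choose a power of two $r\in[2,L]$. We pass the bits in a pipeline through $O(L/r)$ overlapping intervals of $r$ nodes, using Lemma~\ref{lem:count} with $\delta=L^{-3}$. The intervals come from a bounded number of grids, which take turns. This needs $(L/r+B)r^sL^{o(1)}$ slots. We take $r$ of order $L/B$ if $s\le1$, and $r=2$ if $s>1$.

Under the average constraint, we replace the $\tau$ repetitions in each announcement by one slot of power $\tau P$. The pipeline then takes $(L/r+B)L^{o(1)}$ slots, and each node spends energy $Br^sL^{o(1)}$. We take $r$ of order $(L/B)^{1/(1+s)}$ and add idle slots until the constraint holds.

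\subsection{Lower Bounds}
First assume the peak constraint, and put $k=\lceil L/B\rceil$. Split each received symbol into a part from the nodes within distance $k$ and a part from the others, each with independent noise of variance $1/2$. Give the receiver both parts.

For $S=\{x,\dots,L\}$, the far parts add at most $C\sum_{j\ge1}\max(k,j)^{2-\eta}\le Ck^{-s}$ to $F_t(S)$, by the argument for \eqref{eq:cut}. To the near parts we apply Lemma~\ref{lem:sample}. The mean at distance $r\le k$ is $\lambda(r)=4PH_kr^{-1-\eta/2}$, where $H_k=\sum_{r\le k}r^{1-\eta/2}$. This meets the condition of the lemma after the noise is rescaled. As in Section~\ref{sec:net}, we pass from $S$ to the interval that starts at the leftmost node of $S^+$. The left end moves by at most $\sum_{r\le k}r^2\lambda(r)=4PH_k^2$ on average. We iterate from $x=L$ and use Markov's inequality, obtaining
\[
H(W)/6\le H(W)\cdot4PH_k^2\,n/L+Cnk^{-s}.
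\]
So $n\ge c\min(L/H_k^2,\,Bk^s)$. Here $H_k^2$ is of order $k^{1-s}$, $\ln^2(2k)$ or $1$, according as $s<1$, $s=1$ or $s>1$.

Now assume the average constraint, with $B$ arbitrary and $n\le L/4$. Put $k=\lfloor L/(2n)\rfloor$. For each integer $x\in[1,L/2]$, apply \eqref{eq:cut} to the sets $S_t=\{v\ge x+kt\}$. For $v\in S_t$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{u\notin S_{t-1}}h_{uv}X_u(t)\Big)^2\le Ck^{-s/2}\sum_{u\notin S_{t-1}}(v-u)^{-2-s/2}X_u(t)^2 .
\]
For a given $t$, a pair with $v-u=r$ occurs for at most $r$ values of $x$, and only if $r>k$. Summing over $x$ and $t$, and using \eqref{eq:fano}, we get
\[
cBL\le Ck^{-s}\sum_{u,t}\E X_u(t)^2\le Ck^{-s}(L+1)nP .
\]
Hence $n^{1+s}\ge cBL^s$. We have proved the following.

\begin{thm}\label{thm:bits}
On the channel \eqref{eq:model} with $d=1$ and $\eta>3$, uniformly in $1\le B\le L$,
\[
D(L,B)=B\,(L/B)^{\min(1,\eta-3)}L^{o(1)},\qquad
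\bar D(L,B)=B\,(L/B)^{\frac{\eta-3}{\eta-2}}L^{o(1)} .
\]
Under either constraint and for any $B$, a code with error probability at most $1/4$ and rate $B/n\ge R>0$ has length $n\ge c_RL$, where $c_R>0$ does not depend on $L$ or $B$.
\end{thm}

On such a line, then, sublinear delay is possible only at a vanishing rate.

\section{Conclusion}
We have determined the scaling of the minimum one-bit delay in a peak-limited Gaussian lattice with real positive gains, for every path loss exponent $\eta>d$. For $\eta\ge2d$ its exponents are those of long-range first-passage percolation with parameter $\eta-d$. Cooperation between neighbors is order optimal for $\eta>3d+1$. Below that threshold it loses a power of the distance, and for $2d<\eta<3d+1$ the optimum requires relays that forward observations they cannot decode.

We have not determined the $o(1)$ terms, or the delay under the average constraint when $d\ge2$ and $\eta>3d$. Channels with phases or propagation delay also remain to be studied. Theorem~\ref{thm:perc} makes no assumption on the geometry, and may be of use for other Gaussian networks.

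\end{document}
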